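# Sharp Mistake Bounds for Forward Selection on Correlated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Selection (FS) is usually studied under conditions that keep it from ever choosing a spurious predictor. We instead count how many spurious predictors it can choose before it has found a true model of size $k\ge2$.

For noise-free data, submodularity of $R^2$ puts no limit on this count: FS can choose all $p-k$ of them. If instead the design is attractive (its inverse Gram matrix has nonpositive off-diagonal entries, up to column signs), FS chooses at most $k-2$, whatever the coefficients, the dimension and the condition number. More precisely, it chooses at most $k(k-1)\mu/(1+(k-1)\mu)$, where $\mu$ is the mean absolute correlation among the true predictors, and every smaller positive integer is attained. On the wider class of walk-summable designs it chooses at most $k-1$, and no bound survives if the threshold defining that class is relaxed.

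For noisy sub-Gaussian data with a population covariance in these classes, the bounds hold with high probability up to a factor $1+o(1)$. This needs sparse eigenvalues bounded below, $k^2\log p=o(n)$, and $\beta_{\min}/\sigma\gg k\sqrt{\log(p)/n}$.

## 1 Introduction

FS builds a linear model by repeatedly adding the predictor that most reduces the residual sum of squares. With nearly orthogonal predictors it adds only true ones. With correlated predictors it may add spurious ones, which we call *mistakes*.

Consider noise-free data $y=X\beta$, where $\beta$ has $k$ nonzero entries. Wieczorek (2018, Chapter 2) asked whether submodularity of $R^2$ can guarantee that FS recovers the support. The condition obtained there also needs coefficients of nearly equal size and a restricted condition number below $k/(k-1)$. Its coherence version needs correlations of order $k^{-2}$. We determine how far this result can be improved.

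First, its extra conditions cannot simply be dropped. Section 2 gives datasets with submodular $R^2$ and $k=2$ on which FS selects every spurious predictor before either true one.

Second, all of those conditions can be dropped, at a bounded cost, if no regression coefficient changes sign between submodels. We prove in Section 3.1 that FS then satisfies
$$
\#\{\text{mistakes}\}\ \le\ M(k,\mu_J):=\frac{k(k-1)\mu_J}{1+(k-1)\mu_J}\ <\ k-1,
$$
where $\mu_J$ is the mean absolute correlation among the true predictors. The same bound holds on every attractive design for coefficients of arbitrary signs, where $R^2$ need not be submodular. Section 3.2 shows that the bound is sharp.

Finally, Section 3.3 extends the bounds to noisy random data, allowing $p\gg n$.

### 1.1 Motivation

Attractive covariances include AR(1), nonnegative equicorrelation, one-factor models, Gaussian tree models and Gaussian free fields. Their correlations can be arbitrarily close to 1, so incoherence and restricted isometry conditions often fail. A mistake bound tells an analyst how far along the FS path the true model can lie. Without noise, recovery is then exact, because least squares gives the spurious predictors zero coefficients.

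### 1.2 Related work

**Recovery in $k$ steps.** The Exact Recovery Condition of Tropp (2004) excludes all mistakes by Orthogonal Matching Pursuit (OMP). Soussen et al. (2013) extend it to FS. Coherence below $1/(2k-1)$ is sufficient, and Wieczorek (2018) develops this condition for FS with noisy random data. A restricted isometry constant of order $k+1$ below $1/\sqrt{k+1}$ is also sufficient (Wen et al., 2017). Our argument begins from Tropp's observation that a mistake forces a certain regression vector to have large $\ell_1$ norm. The new step is to limit how often this can happen along one path.

**Recovery with extra steps.** Under restricted isometry conditions, OMP succeeds in $O(k)$ steps (Zhang, 2011), and even in $\lceil 2.8k\rceil$ steps (Wang and Shim, 2016). On general designs, greedy methods can make arbitrarily many mistakes (Chen et al., 1998). Our noise-free bounds use no quantitative eigenvalue condition.

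**Submodularity.** Das and Kempe (2008, 2011) and Elenberg et al. (2018) adapt the greedy analysis of Nemhauser et al. (1978) to $R^2$. Their guarantees show that the optimality gap decays geometrically, which does not by itself limit the steps needed for an exact fit. Johnson et al. (2015) relate submodularity to the signs of correlations, and we use their two-predictor observation.

**Attractive and walk-summable models.** See Slawski and Hein (2015) and Malioutov et al. (2006) for these classes, and Ma et al. (2013) for submodularity in Gaussian fields. The closest work is Kelner et al. (2020), who analyze greedy selection when the response and predictors are *jointly* attractive or walk-summable. Their guarantees depend on a lower bound $\kappa$ for the nonzero partial correlations. In the attractive case they use order $k\log(1/\kappa)$ steps.

At the population level we obtain $2k-2$ and $2k-1$ steps for the two classes, with assumptions on the predictors only. Their sample sizes are free of eigenvalues and ours are not, so the finite-sample results are not comparable.

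### 1.3 Notation and definitions

The columns $x_1,\dots,x_p$ of $X$ have unit norm, and $G=X^TX$. For an index set $S$, let $Q_S$ be the projection orthogonal to the columns in $S$. When those columns are linearly independent, let $\Theta_S=(G_{SS})^{-1}$.

The support of $\beta$ is $J$, with $|J|=k\ge2$. The matrix $C$ has entries $|G_{ij}|$ for $i,j\in J$, and $\mu_J$ is the mean of its off-diagonal entries. The all-ones vector is $\mathbf 1$.

We have $R^2(S)=1-\|Q_Sy\|^2/\|y\|^2$. It is *submodular* if the gain from adding a predictor never increases when $S$ is enlarged.

### 1.4 Background

**Algorithms.** Define the score
$$
s_j(S)=\frac{|\langle y,Q_Sx_j\rangle|}{\|Q_Sx_j\|},
$$
taken to be 0 if $Q_Sx_j=0$. Adding $j$ reduces the residual sum of squares by $s_j(S)^2$. FS adds a maximizer of $s_j(S)$, and OMP adds a maximizer of its numerator. Ties are broken arbitrarily. Without noise, both stop when $Q_Sy=0$.

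**Design classes.** Let $U$ be a linearly independent set of columns.

- $U$ is *attractive* if, after changing the signs of some columns, $\Theta_U$ has nonpositive off-diagonal entries.
- $U$ is *walk-summable* if $\Theta_U$ remains positive definite when each off-diagonal entry $\theta$ is replaced by $-|\theta|$. Equivalently, the *walk radius* is below 1. This is the spectral radius of the matrix with zero diagonal and off-diagonal entries $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$.

Attractive sets are walk-summable, and both properties pass to subsets (Lemma 5.1). We use the same terms for covariance matrices.

A dataset is *sign-stable* if, after one fixed choice of column signs, the regression of $y$ on every linearly independent subset has nonnegative coefficients.

## 2 Submodularity does not limit the mistakes of FS

Call a set of columns *local* if it contains $J$ and has at most $2k$ elements.

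**Assumption 1.** *The data satisfy $y=X\beta$, and every local set is linearly independent.*

This is the basic setting of Wieczorek (2018, Theorem 2.1). It permits $p>n$.

**Theorem 2.1.** *For every $k\ge2$ and $p>k$ there is a dataset satisfying Assumption 1, with $X$ of full column rank and $R^2$ submodular, on which FS makes $p-k$ mistakes.*

In the construction for $k=2$, every predictor added to any model at least halves the residual sum of squares. This forces submodularity, while leaving us free to decide which predictor is best at each step. All proofs are in Section 5.

## 3 Mistake bounds for FS

### 3.1 Fixed data

**Theorem 3.1.** *Assume 1.*

*(a) If every local set is attractive, then FS and OMP each make at most*
$$
k-\mathbf 1^TC^{-1}\mathbf 1\ \le\ M(k,\mu_J)
$$
*mistakes. In particular, they make at most $k-2$ mistakes and stop within $2k-2$ steps.*

*(b) The same bounds hold for FS if $R^2$ is submodular and the dataset is sign-stable.*

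*(c) If every local set is walk-summable, then FS makes at most $k-1$ mistakes and stops within $2k-1$ steps.*

*In each case, least squares on the final set returns $\beta$.*

Parts (a) and (c) place no condition on the nonzero coefficients. The bound in (a) does not involve the correlations of the spurious predictors at all. It can also be localized.

**Corollary 3.2.** *Assume 1, and suppose the whole design is attractive. Join $i\ne j$ whenever $(G^{-1})_{ij}\ne0$. Let $W$ be a connected component of this graph after deleting $J$, and suppose $W$ has $d$ neighbors in $J$. Then FS makes at most $\max\{d-2,0\}$ mistakes in $W$.*

For example, FS makes no mistakes when the graph is a path. Elvira et al. (2021) prove related $k$-step results for OMP with one-dimensional kernels.

### 3.2 Lower bounds

**Theorem 3.3.** *Let $k\ge2$ and $0<\mu<1$, and let $m$ be an integer with $1\le m<M(k,\mu)$. There is a dataset satisfying Assumption 1, with $p=k+m$, such that:*

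1. *every pair of true predictors has correlation $\mu$;*
2. *the design is attractive, $R^2$ is submodular, and the dataset is sign-stable;*
3. *the first $m$ steps of FS, and of OMP, are all mistakes.*

Since $M(k,1/2)=k-2+2/(k+1)$, the worst case of $k-2$ mistakes already occurs at correlation $1/2$. The next corollary concerns recovery with no mistakes.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.1(a) or (b), FS recovers $J$ in $k$ steps if $\mu_J<(k-1)^{-2}$. For $k\ge3$, it can fail at every larger value of $\mu_J$ below 1.*

*Moreover, as $k\to\infty$, FS can fail at its first step on attractive, submodular, sign-stable datasets with coherence $(1+o(1))/k$ and $\|G-I\|_{\rm op}=(1+o(1))/\sqrt k$.*

So the order $k^{-2}$ in Wieczorek (2018) is the right one for sign-stable submodular data, if only the correlations among true predictors are constrained. If all correlations are constrained, submodularity can improve the threshold $1/(2k-1)$ by a factor of at most $2+o(1)$. It cannot improve the restricted isometry threshold to first order.

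The boundary in Theorem 3.1(c) is also sharp.

**Proposition 3.5.** *For every $k\ge2$, $m\ge1$ and $\varepsilon>0$, there is a dataset satisfying Assumption 1, with $X$ of full column rank and walk radius below $1+\varepsilon$, on which FS makes $m$ mistakes.*

### 3.3 Random data

**Assumption 2.** *The data are $n$ iid copies of $(\mathbf X,Y)$, where $Y=\mathbf X^T\beta+\epsilon$. The vector $\mathbf X$ has mean zero and positive definite correlation matrix $\Sigma$, with unit variances. The noise has mean zero and variance $\sigma^2$, and is uncorrelated with $\mathbf X$. Every linear combination $Z$ of $\epsilon$ and the coordinates of $\mathbf X$ satisfies $\|Z\|_{\psi_2}\le L\|Z\|_{L^2}$.*

Let $\lambda$ be the smallest eigenvalue of any principal submatrix of $\Sigma$ of size at most $3k$. Let $\beta_{\min}=\min_{j\in J}|\beta_j|$, and compute $\mu_J$ from $\Sigma$. We run FS on the sample without an intercept.

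**Theorem 3.6.** *Assume 2, and let $\Sigma$ be walk-summable. There is a constant $c$, depending only on $L$, with the following property. Suppose that*
$$
\eta:=c\sqrt{\frac{k^2\log p}{n\lambda^3}\Big(1+\frac{\sigma^2}{\lambda\beta_{\min}^2}\Big)}\ \le\ \frac12 .
$$
*Then, with probability at least $1-2/p$, FS selects fewer than $k/(1-\eta)$ spurious predictors before it has selected all of $J$. If $\Sigma$ is attractive, the number is at most $M(k,\mu_J)/(1-\eta)$.*

Suppose that $p\to\infty$, $\lambda$ is bounded below, $k^2\log p=o(n)$, and $\beta_{\min}/\sigma\gg k\sqrt{\log(p)/n}$. Then $\eta\to0$, so the first $(2+o(1))k$ steps contain the true model with probability tending to 1. These are essentially the growth rates of Wieczorek (2018, Assumption 3), with no incoherence requirement. If $\Sigma$ is attractive and $\mu_J\le1/(2k^2)$, the first $k$ steps select exactly $J$ with probability tending to 1.

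### 3.4 Supporting results

The upper bounds follow from two facts: each mistake has a cost of at least one, and the design limits the total cost.

Let $z_1,\dots,z_m$ be distinct indices outside $J$. Put $U_t=J\cup\{z_1,\dots,z_t\}$, and suppose $U_m$ is linearly independent. Regress $x_{z_t}$ on $U_{t-1}$ and write
$$
x_{z_t}=\omega_t\Big(X_Ja_t+\sum_{i<t}c_{ti}x_{z_i}+e_t\Big).\tag{3.1}
$$
Here $\omega_t>0$ is the residual norm, and $e_t$ is a unit vector orthogonal to the columns in $U_{t-1}$. The cost is $\Delta(a_t)$, where
$$
\Delta(a)=\|a\|_1^2-a^TG_{JJ}a .
$$
Both propositions hold in any real inner product space.

**Proposition 3.7.** *Let $y=X_J\beta_J$. Suppose that $\{z_1,\dots,z_{t-1}\}\subseteq S\subseteq U_{t-1}$ and $Q_Sy\ne0$. If $s_{z_t}(S)\ge\alpha\max_{j\in J}s_j(S)$ for some $\alpha\in[0,1]$, then*
$$
\Delta(a_t)\ \ge\ 1-\frac{1-\alpha^2}{\omega_t^2}.
$$

**Proposition 3.8.** *(a) Suppose that, for each $0\le t\le m$, the off-diagonal entries of $\Theta_{U_t}$ in the rows indexed by $J$ are nonpositive. Then*
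$$
\sum_{t=1}^m\Delta(a_t)\ \le\ k-\mathbf 1^TC^{-1}\mathbf 1\ \le\ M(k,\mu_J)\ <\ k-1 .
$$

*(b) If $U_m$ is walk-summable, then $\sum_{t=1}^m\Delta(a_t)<k$.*

The trace identity behind Proposition 3.8 is analogous to Foster's (1949) theorem on sums of effective resistances.

## 4 Conclusions

### 4.1 Summary and discussion

For noise-free data and $k\ge2$, the worst-case number of mistakes made by FS is as follows.

| Hypothesis | Worst-case number of mistakes |
|---|---|
| Submodular $R^2$ | $p-k$ |
| Submodular $R^2$ and sign stability | $k-2$ |
| Attractive design, any coefficients | $k-2$ |
| Walk-summable design, any coefficients | $k-2$ or $k-1$ |
| Walk radius below $1+\varepsilon$ | unbounded |

Wieczorek's negative assessment of submodularity is therefore justified when it is the only hypothesis. Once sign reversals are excluded, FS finds every noise-free $k$-sparse model within $2k-2$ steps.

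### 4.2 Future work

We have not closed the gap of one mistake for walk-summable designs. We also do not claim that the sample size in Theorem 3.6 is optimal. Finally, that theorem describes only the path. With noise, a stopping rule and a pruning step must still be analyzed.

## 5 Proofs and Lemmas

### 5.1 Proofs

#### 5.1.1 Proof of Theorem 2.1

It suffices to treat $k=2$. For larger $k$, append $k-2$ orthonormal columns orthogonal to all the others, and add them to $y$. This adds a modular function to the explained sum of squares. It does not change the order in which FS selects the original columns.

Rescaling columns affects neither FS nor $R^2$, so we ignore normalization.

**Construction.** Put $m=p-2$ and
$$
\eta_t=\tfrac14\,3^{-t},\qquad \theta_t=\eta_{t-1}-\eta_t=\tfrac23\eta_{t-1},\qquad \zeta_t=\coth\theta_t .
$$
Then $1<\zeta_1<\dots<\zeta_m$. Index the columns by $z\in\{-1,1,\zeta_1,\dots,\zeta_m\}$. For $0<\delta<1/\zeta_m$, define
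$$
v_z=(1,\delta z,\delta^2z^2,\dots)\in\ell^2,\qquad y=v_1-e^{-2\eta_0}v_{-1}.
$$
These $p$ columns are linearly independent, by the Vandermonde determinant. Their span embeds isometrically into the centered vectors of $\mathbb R^{p+1}$, so they define a finite dataset.

**Residuals.** We have $\langle v_z,v_w\rangle=(1-\delta^2zw)^{-1}$. The classical Szegő kernel identity is
$$
\frac1{1-st}-\frac{1-a^2}{(1-as)(1-at)}=\frac{s-a}{1-as}\cdot\frac{t-a}{1-at}\cdot\frac1{1-st}.
$$
Applying it once for each element of $S$ gives
$$
\langle Q_Sv_z,Q_Sv_w\rangle=B_S(z)B_S(w)\langle v_z,v_w\rangle,\qquad B_S(z)=\prod_{a\in S}\frac{\delta(z-a)}{1-\delta^2az}.
$$

Suppose $S$ does not contain both $1$ and $-1$, and let $z\notin S$. Then $\|Q_{S\cup z}y\|^2/\|Q_Sy\|^2$ is the squared sine of the angle between $v_z$ and
$$
y_S=B_S(1)v_1-e^{-2\eta_0}B_S(-1)v_{-1}.
$$

If $S$ contains one of $\pm1$, then $y_S$ is a nonzero multiple of $v_{c_S}$, where $c_S$ is the other. If $S$ contains neither, then $y_S$ is a nonzero multiple of $v_1-qv_{-1}$. As $\delta\to0$,
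$$
q\ \to\ e^{-2\eta_0}\prod_{a\in S}\frac{a+1}{a-1}=e^{-2\eta_S},\qquad \eta_S:=\eta_0-\sum_{t:\,\zeta_t\in S}\theta_t>0 .
$$
In this second case put $c_S=\coth\eta_S$.

In both cases $y_S$ is proportional to a vector with first coordinate 1, second coordinate $\delta(c_S+o(1))$, and remainder of norm $O(\delta^2)$. Hence
$$
\frac{\|Q_{S\cup z}y\|^2}{\|Q_Sy\|^2}=\delta^2\big\{(z-c_S)^2+o(1)\big\}.\tag{5.1}
$$
There are finitely many pairs $(S,z)$, so the error is uniform.

**Submodularity.** For small $\delta$, every ratio in (5.1) is at most $1/2$. For distinct $z,w\notin S$ we get
$$
s_z(S)^2\ \ge\ \tfrac12\|Q_Sy\|^2\ \ge\ \|Q_{S\cup w}y\|^2\ \ge\ s_z(S\cup w)^2 .
$$
If $S$ contains both $\pm1$, all of these quantities vanish. Thus $R^2$ is submodular.

**The path.** Let $S=\{\zeta_1,\dots,\zeta_{t-1}\}$ with $t\le m$. Then $c_S=\coth\eta$, where $\eta=\eta_{t-1}\le1/4$, and $1<c_S<\zeta_t$. Since $1/u<\coth u<1/u+1$ for $u>0$,
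$$
\zeta_t+1<\frac3{2\eta}+2\le\frac2\eta<2c_S .
$$
So $\zeta_t$ is strictly the nearest remaining index to $c_S$. By (5.1), FS selects it when $\delta$ is small. By induction, FS selects all $m$ spurious columns first. ∎

#### 5.1.2 Proof of Proposition 3.7

Drop the subscript $t$, and put $Q=Q_S$ and $P=I-Q$. Define
$$
\gamma=\max_{j\in J}s_j(S),\qquad A=\|QX_Ja\|^2,\qquad B=\sum_{j\in J}|a_j|\,\|Qx_j\| .
$$
We have $\gamma>0$, because $\sum_{j\in J}\beta_j\langle y,Qx_j\rangle=\|Qy\|^2>0$.

By (3.1), $Qx_z=\omega(QX_Ja+e)$. The vector $e$ is orthogonal to both $y$ and $QX_Ja$. Therefore
$$
\alpha\gamma\ \le\ s_z(S)=\frac{\big|\sum_{j\in J}a_j\langle y,Qx_j\rangle\big|}{\sqrt{1+A}}\ \le\ \frac{\gamma B}{\sqrt{1+A}} .
$$
Also $1+A=\|Qx_z\|^2/\omega^2\le\omega^{-2}$. It follows that
$$
B^2-A\ \ge\ 1-(1-\alpha^2)(1+A)\ \ge\ 1-\frac{1-\alpha^2}{\omega^2}.
$$

It remains to remove the dependence on $S$. Each vector $(\|Qx_j\|,\|Px_j\|)\in\mathbb R^2$ has unit length. The triangle inequality in $\mathbb R^2$, and then in the ambient space, gives
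$$
\|a\|_1^2\ \ge\ B^2+\Big(\sum_{j\in J}|a_j|\,\|Px_j\|\Big)^2\ \ge\ B^2+\|PX_Ja\|^2 .
$$
Subtracting $a^TG_{JJ}a=A+\|PX_Ja\|^2$ yields $\Delta(a)\ge B^2-A$. ∎

#### 5.1.3 Proof of Proposition 3.8

Write $T_t=\Theta_{U_t}$, and let $K_t$ be its $J\times J$ block. By block inversion, $T_{t-1}$ is the Schur complement obtained by eliminating $z_t$ from $T_t$, and
$$
a_t=-\frac{T_t[J,z_t]}{\sqrt{T_t[z_t,z_t]}},\qquad K_t=K_{t-1}+a_ta_t^T,\qquad K_0=G_{JJ}^{-1}.\tag{5.2}
$$

**Part (a).** The case $t=0$ of the hypothesis and Lemma 5.1 give $G_{JJ}=C$. The hypothesis and (5.2) give $a_t\ge0$. Hence $\Delta(a_t)=a_t^TDa_t$, where $D=\mathbf 1\mathbf 1^T-C$.

The matrix $D$ has zero diagonal and nonnegative entries, while $K_m$ has nonpositive off-diagonal entries. Thus $\operatorname{tr}(DK_m)\le0$, and
$$
\sum_t\Delta(a_t)=\operatorname{tr}(DK_m)-\operatorname{tr}(DK_0)\ \le\ k-\mathbf 1^TC^{-1}\mathbf 1 .
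$$
By Cauchy–Schwarz,
$$
\mathbf 1^TC^{-1}\mathbf 1\ \ge\ \frac{k^2}{\mathbf 1^TC\mathbf 1}=\frac{k}{1+(k-1)\mu_J}\ >\ 1 .
$$
The last inequality holds because linear independence forces $\mu_J<1$.

**Part (b).** Form $N_m$ from $T_m$ by replacing each off-diagonal entry by minus its absolute value. This matrix is positive definite. Let $N_{t-1}$ be the Schur complement obtained by eliminating $z_t$ from $N_t$. Let $L_t$ be the $J\times J$ block of $N_t$, and put
$$
b_t=-\frac{N_t[J,z_t]}{\sqrt{N_t[z_t,z_t]}} .
$$
Then $L_t=L_{t-1}+b_tb_t^T$, and $L_0$ is positive definite. Lemma 5.1 gives $|a_t|\le b_t$ entrywise. Hence
$$
\sum_t\|a_t\|_1^2\ \le\ \mathbf 1^T(L_m-L_0)\mathbf 1 .
$$
The matrix $G_{JJ}$ has unit diagonal and entries in $[-1,1]$. So (5.2) gives
$$
\sum_ta_t^TG_{JJ}a_t=\operatorname{tr}(G_{JJ}K_m)-k\ \ge\ \mathbf 1^TL_m\mathbf 1-k .
$$
Subtracting, we obtain $\sum_t\Delta(a_t)\le k-\mathbf 1^TL_0\mathbf 1<k$. ∎

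#### 5.1.4 Proof of Theorem 3.1

Let $z_1,\dots,z_m$ be the mistakes in order, keeping only the first $k$ if there are more. Then $U_m$ is local. Each bound below gives $m<k$, so in fact no mistake was discarded. Changing column signs does not affect either algorithm.

For FS, Proposition 3.7 with $\alpha=1$ gives $\Delta(a_t)\ge1$ for every $t$. Part (c) now follows from Proposition 3.8(b).

For part (a), choose signs that make $\Theta_{U_m}$ nonpositive off the diagonal. By Lemma 5.1 the same holds for every $U_t$, and Proposition 3.8(a) applies.

**OMP.** With these signs, all inner products between columns of $U_m$ are nonnegative, as are all coefficients in (3.1). Taking norms in (3.1) gives
$$
1\ \ge\ \omega_t^2\big(1+a_t^TG_{JJ}a_t\big).
$$
Let $S$ be the current set when OMP selects $z_t$, and put $h=\max_{j\in J}|\langle y,Q_Sx_j\rangle|>0$. Then
$$
h\ \le\ |\langle y,Q_Sx_{z_t}\rangle|\ \le\ \omega_t\|a_t\|_1h .
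$$
Thus $\|a_t\|_1^2\ge\omega_t^{-2}\ge1+a_t^TG_{JJ}a_t$, which is again $\Delta(a_t)\ge1$.

**Part (b).** Choose the signs given by sign stability. Let $U$ be local, $j\in J$ and $i\in U\setminus\{j\}$, and put $S=U\setminus\{i,j\}$. Let $u_i,u_j$ be the normalized residuals of $x_i,x_j$ on $S$. Define
$$
\rho=\langle u_i,u_j\rangle,\qquad r_i=\langle y,u_i\rangle,\qquad r_j=\langle y,u_j\rangle .
$$
Sign stability gives $r_i,r_j\ge0$. They are not both zero, since $Q_Sy$ is a nonzero combination of $u_i$ and $u_j$.

Submodularity says that the joint gain is at most the sum of the separate gains:
$$
\frac{r_i^2+r_j^2-2\rho r_ir_j}{1-\rho^2}\le r_i^2+r_j^2 .
$$
This is equivalent to $\rho^2(r_i^2+r_j^2)\le2\rho r_ir_j$, which forces $\rho\ge0$. The entry $\Theta_U[i,j]$ has the sign of $-\rho$, so Proposition 3.8(a) applies.

**Recovery.** In every case the final set together with $J$ is local, and hence linearly independent. An exact fit on the final set must therefore have coefficient vector $\beta$. ∎

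#### 5.1.5 Proof of Corollary 3.2

Let $J'\subseteq J$ be the neighbors of $W$. The residuals $Q_{J'}x_i$, for $i\notin J'$, have as their inverse Gram matrix the corresponding principal submatrix of $G^{-1}$. That submatrix has no entries joining $W$ to the other indices. So the residuals in $W$ are orthogonal to the remaining residuals.

For a mistake $z_t\in W$, regression (3.1) therefore involves only $J'$ and the earlier mistakes in $W$. Proposition 3.7 still gives $\Delta(a_t)\ge1$. This is impossible if $d\le1$, because then $\Delta(a_t)=0$. If $d\ge2$, apply Proposition 3.8(a), with $J'$ in place of $J$, to the mistakes in $W$. Their number is less than $d-1$. ∎

#### 5.1.6 Proof of Theorem 3.3 and Corollary 3.4

Take $k$ unit columns with common correlation $\mu$, and let $y=\sum_{j\in J}x_j$. Let $e_1,\dots,e_m$ be orthonormal and orthogonal to these columns. The spurious columns are the normalizations of $\tau y+e_t$, where $\tau>0$ satisfies
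$$
\frac1{k(k-1)(1-\mu)}\ <\ \tau^2\ \le\ \frac{\mu}{m(1-\mu)(1+(k-1)\mu)}.\tag{5.3}
$$
Such a $\tau$ exists because $m<M(k,\mu)$.

Before normalization, the inverse Gram matrix is
$$
\begin{pmatrix}G_{JJ}^{-1}+m\tau^2\mathbf 1\mathbf 1^T&-\tau\mathbf 1\mathbf 1^T\\-\tau\mathbf 1\mathbf 1^T&I_m\end{pmatrix}.
$$
Each off-diagonal entry of $G_{JJ}^{-1}$ equals $-\mu/\{(1-\mu)(1+(k-1)\mu)\}$. The right inequality in (5.3) therefore makes the design attractive. Lemma 5.2 gives submodularity and sign stability.

Write $x_j=y/k+u_j$ for $j\in J$. Then $u_j$ is orthogonal to $y$ and to every $e_t$, and $k^2\|u_j\|^2=k(k-1)(1-\mu)$.

Suppose only spurious columns have been selected, and let $V=\|Q_Sy\|^2>0$. The FS scores of a true column and of an unselected spurious column are, respectively,
$$
\frac V{\sqrt{V+k(k-1)(1-\mu)}}\qquad\text{and}\qquad\frac V{\sqrt{V+\tau^{-2}}} .
$$
The OMP scores are the same expressions with $\|y\|^2$ in place of $V$ in the denominators. By the left inequality in (5.3), the spurious column wins strictly in both cases. This proves Theorem 3.3.

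For the first part of Corollary 3.4, note that $M(k,\mu)-1$ has the sign of $(k-1)^2\mu-1$. Then apply Theorems 3.1 and 3.3.

For the second part, take $k\ge4$, $\mu=2/k^2$ and $m=1$. Choose $\tau=(1+o(1))/k$ near the lower end of (5.3). The correlation between the spurious column and each true column is
$$
\frac{\tau\|y\|^2/k}{\sqrt{1+\tau^2\|y\|^2}}=\frac{1+o(1)}k .
$$
The $J\times J$ block of $G-I$ has norm at most $2/k$. The remaining border has norm $(1+o(1))/\sqrt k$. ∎

#### 5.1.7 Proof of Proposition 3.5

Start from Theorem 2.1 with $p=k+m$. For every column $x_j$, append the column $x_j+\nu e_j$, where the $e_j$ are orthonormal and orthogonal to the original columns. Before normalization, the inverse Gram matrix is
$$
\begin{pmatrix}G^{-1}+\nu^{-2}I&-\nu^{-2}I\\-\nu^{-2}I&\nu^{-2}I\end{pmatrix}.
$$
As $\nu\to0$, the matrix defining the walk radius tends to $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. So the radius tends to 1.

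While no appended column has been selected, the score of $x_j+\nu e_j$ is
$$
\frac{|\langle y,Q_Sx_j\rangle|}{\sqrt{\|Q_Sx_j\|^2+\nu^2}} .
$$
This is either zero or strictly less than $s_j(S)$. Hence the path of FS is unchanged. ∎

#### 5.1.8 Proof of Theorem 3.6

Norms, projections and scores refer to the population space $L^2$, and hats denote their sample versions. Put $y=\mathbf X^T\beta$. Since $\epsilon$ is orthogonal to every predictor, $y$ and $Y$ give the same population scores.

**Concentration.** We use Vershynin (2011, Theorem 5.39). If an $n\times d$ matrix has independent isotropic sub-Gaussian rows, then with probability at least $1-2e^{-c_1u^2}$ all its singular values are within $c_2\sqrt d+u$ of $\sqrt n$. The constants depend only on the sub-Gaussian norm.

Apply this to an orthonormal basis of the span of $Y$ and any $\min\{3k,p\}$ predictors. There are at most $p^{3k}$ such spans, each of dimension at most $3k+1$. Take $u^2=(3k+1)\log(p)/c_1$. With probability at least $1-2/p$, every element $Z$ of every such span satisfies
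$$
(1-\delta)\|Z\|^2\le\frac1n\sum_{i=1}^nZ_i^2\le(1+\delta)\|Z\|^2,\qquad \delta=c_3\sqrt{\frac{k\log p}n},\tag{5.4}
$$
provided $\delta\le1/2$. Set $c=12c_3$. Since $\lambda\le1$, the condition $\eta\le1/2$ ensures this proviso. We work on the event (5.4).

**Score errors.** Let $|S|<3k$ and $j\notin S$. Let $H$ be the $2\times2$ Gram matrix of the residuals of $(x_j,Y)$ on $S$. Minimizing (5.4) over the coefficients on $S$ gives
$$
(1-\delta)H\preceq\hat H\preceq(1+\delta)H .
$$
Thus $|\hat H_{12}-H_{12}|\le\delta\sqrt{H_{11}H_{22}}$ and $|\hat H_{11}/H_{11}-1|\le\delta$. Since $s_j=|H_{12}|/\sqrt{H_{11}}\le\sqrt{H_{22}}$, we get
$$
|\hat s_j(S)-s_j(S)|\ \le\ 3\delta\sqrt{H_{22}}=3\delta\sqrt{E+\sigma^2},\qquad E:=\|Q_Sy\|^2.\tag{5.5}
$$

**The cost of a sample mistake.** Let $z_1,\dots,z_m$ be the mistakes made before all of $J$ is selected, keeping at most the first $2k$. When $z_t$ is selected, the current set $S$ lies in $U_{t-1}$ and omits part of $J$. Since $|U_t|\le3k$,
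$$
\omega_t^2\ge\lambda,\qquad E\ \ge\ \lambda\|\beta_{J\setminus S}\|_2^2\ \ge\ \lambda\beta_{\min}^2 .
$$
Put $\gamma=\max_{j\in J}s_j(S)$. Then
$$
E=\sum_{j\in J\setminus S}\beta_j\langle y,Q_Sx_j\rangle\ \le\ \gamma\|\beta_{J\setminus S}\|_1\ \le\ \gamma\sqrt{kE/\lambda},
$$
so $\gamma\ge\sqrt{\lambda E/k}$.

The index $z_t$ maximizes the sample score. By (5.5),
$$
s_{z_t}(S)\ \ge\ \gamma-6\delta\sqrt{E+\sigma^2}\ \ge\ \alpha\gamma,\qquad
1-\alpha=6\delta\sqrt{\frac k\lambda\Big(1+\frac{\sigma^2}{\lambda\beta_{\min}^2}\Big)}=\frac{\lambda\eta}2 .
$$
Proposition 3.7 now gives $\Delta(a_t)\ge1-2(1-\alpha)/\lambda=1-\eta$.

By Lemma 5.1 and Proposition 3.8(b), $m(1-\eta)<k$. In particular $m<2k$, so no mistake was discarded. If $\Sigma$ is attractive, Proposition 3.8(a) gives $m(1-\eta)\le M(k,\mu_J)$. ∎

### 5.2 Lemmas

Both lemmas are standard in substance; see Malioutov et al. (2006), Slawski and Hein (2015) and Kelner et al. (2020). We include their short proofs.

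**Lemma 5.1.** *Let $T$ and $N$ be symmetric positive definite matrices with $N_{ii}\le T_{ii}$ and $|T_{ij}|\le-N_{ij}$ for $i\ne j$. Their Schur complements after eliminating the same index satisfy the same inequalities.*

*Consequently, subsets of walk-summable sets are walk-summable. If $\Theta_U$ is nonpositive off the diagonal, then so is $\Theta_{U'}$ for every $U'\subseteq U$, and $G_{UU}$ is entrywise nonnegative.*

*Proof.* If $z$ is the eliminated index and $i,j\ne z$, then
$$
\frac{|T_{iz}T_{zj}|}{T_{zz}}\ \le\ \frac{N_{iz}N_{zj}}{N_{zz}} .
$$
Substituting this into the Schur complement formula proves the first claim.

Deleting a column from the design eliminates its index from the inverse Gram matrix. Let $\bar T$ be $T$ with each off-diagonal entry replaced by minus its absolute value. Whenever the stated inequalities hold, $v^T\bar Tv\ge|v|^TN|v|>0$ for $v\ne0$. So walk-summability passes to subsets.

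Taking $N=T$ shows that nonpositive off-diagonal entries are preserved. Applying this to subsets of size two gives $G_{ij}\ge0$. ∎

**Lemma 5.2.** *Suppose $G^{-1}$ is nonpositive off the diagonal and $y=X\beta$ with $\beta\ge0$. Then the dataset is sign-stable and $R^2$ is submodular.*

*Proof.* By Lemma 5.1, the regression of any column on any set of other columns has nonnegative coefficients. By linearity, so does every regression of $y$. This is sign stability.

For $j\notin S$, let $b_j(S)$ be the coefficient of $x_j$ when $y$ is regressed on $S\cup j$. For $i\notin S\cup j$,
$$
b_j(S)=b_j(S\cup i)+\pi\,b_i(S\cup j),
$$
where $\pi\ge0$ is the coefficient of $x_j$ when $x_i$ is regressed on $S\cup j$. Hence both nonnegative factors in $s_j(S)=b_j(S)\|Q_Sx_j\|$ are nonincreasing in $S$. ∎

## Bibliography

Chen, S. S., Donoho, D. L., and Saunders, M. A. (1998). Atomic decomposition by basis pursuit. *SIAM Journal on Scientific Computing*, 20(1):33–61.

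Das, A. and Kempe, D. (2008). Algorithms for subset selection in linear regression. In *Proceedings of STOC*.

Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *Proceedings of ICML*.

Elenberg, E. R., Khanna, R., Dimakis, A. G., and Negahban, S. (2018). Restricted strong convexity implies weak submodularity. *The Annals of Statistics*, 46(6B).

Elvira, C., Gribonval, R., Soussen, C., and Herzet, C. (2021). When does OMP achieve exact recovery with continuous dictionaries? *Applied and Computational Harmonic Analysis*, 51.

Foster, R. M. (1949). The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*.

Johnson, K. D., Stine, R. A., and Foster, D. P. (2015). Submodularity in statistics: Comparing the success of model selection methods. arXiv:1510.06301.

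Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In *Advances in Neural Information Processing Systems*. arXiv:1905.01282.

Ma, Y., Garnett, R., and Schneider, J. (2013). Σ-optimality for active learning on Gaussian random fields. In *Advances in Neural Information Processing Systems*.

Malioutov, D. M., Johnson, J. K., and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions–I. *Mathematical Programming*, 14(1):265–294.

Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473.

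Soussen, C., Gribonval, R., Idier, J., and Herzet, C. (2013). Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory*, 59(5).

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242.

Vershynin, R. (2011). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, J. and Shim, B. (2016). Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Transactions on Signal Processing*, 64(16).

Wen, J., Wang, J., and Zhang, Q. (2017). Nearly optimal bounds for orthogonal least squares. *IEEE Transactions on Signal Processing*, 65(20).

Wieczorek, J. A. (2018). *Model Selection and Stopping Rules for High-Dimensional Forward Selection*. PhD thesis, Carnegie Mellon University.

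Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9).
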